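\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,dsfont}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\htau}{\widehat{\tau}}

\title{A counting proof of the joint asymptotic normality of averaged conditional Kendall's tau estimators}
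\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant block of a conditional Kendall's tau matrix can be estimated by averaging kernel estimates of some of its entries. Van der Spek and Derumigny showed that such averages are jointly asymptotically normal at different values of the covariate. We give a short, self-contained proof by the method of moments. Each moment of the centered numerator is a sum over graphs, and only disjoint unions of paths with two edges survive in the limit. Counting these gives the normality, the variance and the independence between points at once. No projection, triangular-array central limit theorem or Delta-method is needed. The same count at order two gives the finite-sample variances in the unconditional setting. We also correct the statements about randomly selected entries, for which the limit is normal given the selection, but in general only a mixture of normal laws otherwise.
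\end{abstract}

\section{Introduction}

The dependence between the components of a random vector $\X\in\Rb^p$ is often summarized by its Kendall's tau matrix. If a covariate $\Z\in\Rb^d$ is observed, the same summary can be applied to the law of $\X$ given $\Z=\z$, and estimated by kernel smoothing.

\medskip

When a block of such a matrix is constant, one can average the estimates of its entries. This was studied in \cite{perreault} under partial exchangeability. In \cite{SD}, van der Spek and Derumigny average over the whole block, a row, a diagonal or a random subset, and they extend these estimators to the conditional setting. Their main result \cite[Theorem 8]{SD} is the joint asymptotic normality of the conditional estimators at finitely many points $\z$.

\medskip

The proofs of such results that we know of proceed by linearization. Conditional U-statistics were introduced and shown to be asymptotically normal in \cite{stute}. In \cite{VOG}, the limit law of conditional Kendall's tau is deduced from that of the conditional copula process by the functional Delta-method. The closest earlier result is \cite[Proposition 9]{DF}. There, the numerator and the denominator of the estimator are replaced by their H\'ajek projections. One then has to bound the remainders, compute the covariances of the projections, verify Lyapunov's condition and apply the Delta-method to the ratio. The proof in \cite{SD} imports the central limit step from \cite[Lemma 17]{DF}, and adds a bias expansion, a treatment of the diagonal terms and a Delta-method computation.

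\medskip

In this article, we compute the moments of the centered numerator directly. If $h$ is the bandwidth, a connected graph with $v$ vertices and $e$ edges contributes a factor of order at most $(nh^d)^{v-3e/2}$. Since $v\le e+1$, this exponent is negative except for a single edge, which is the bias, and for a path with two edges, which is the variance. This one inequality replaces the projections, their remainders and Lyapunov's condition. The only analytic input is one lemma on kernel integrals, which we prove.

\medskip

The tools are classical. Moment proofs for the ordinary Kendall's tau go back to \cite{DK,H47}. The method was applied to weighted U-statistics in \cite{OR}, and sorting the terms of a moment by their graph is standard for subgraph counts, see \cite{rucinski}. Centering the numerator at the target is a usual device for Nadaraya--Watson estimators, and we bound the bias with the same Taylor expansion as \cite{DF,SD}. Our contribution is to show that this count yields the whole conditional theorem, under the assumptions of \cite{SD}.

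\medskip

Section~\ref{sec:KT} defines the averaged estimators and gives their unconditional variances. Section~\ref{sec:CKT} states the main theorem and compares it with the statement in \cite{SD}. All proofs are in the Appendix; that of the main theorem consists of Appendices~\ref{proof:lemma} and~\ref{proof:main}.

\medskip

\noindent{\it Notations.} For a pair $a=(j_1,j_2)\in\{1,\dots,p\}^2$ and $\x,\y\in\Rb^p$, we set $g_a(\x,\y):=\sign\big((x_{j_1}-y_{j_1})(x_{j_2}-y_{j_2})\big)$. This function is bounded, symmetric, and zero when $\x=\y$. For an array $M=(M_{a,a'})$ and a nonempty set $A$ of pairs, we write $\langle M\rangle_A:=|A|^{-2}\sum_{a,a'\in A}M_{a,a'}$.

\section{Averaged estimators of Kendall's tau}
\label{sec:KT}

\subsection{Construction of estimators}

Let $\X_1,\dots,\X_n$, $n\ge2$, be i.i.d.\ with a law $\mu$ that has continuous margins. For a set $A$ of $N\ge1$ pairs, let
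\[
\htau_a:=\frac1{n(n-1)}\sum_{i\ne j}g_a(\X_i,\X_j),
\qquad
\htau^A:=\frac1N\sum_{a\in A}\htau_a .
\]
Write $p=b_1+b_2$. The \emph{naive} estimator corresponds to a singleton $A$. The \emph{block}, \emph{row} and \emph{diagonal} estimators of \cite{SD} correspond to
\[
B:=\{1,\dots,b_1\}\times\{b_1+1,\dots,p\},\qquad
R:=\{(1,b_1+j):1\le j\le N\},\qquad
D:=\{(j,b_1+j):1\le j\le N\},
\]
where $R,D\subset B$. The \emph{random} estimator is $\htau^W$, where $W$ is uniformly distributed among the subsets of $B$ of size $N$ and is independent of the sample. When we discuss it, we assume $b_1b_2>1$.

\subsection{Computation of their variances}

For independent $\Y_1,\Y_2,\Y_3$ with law $\mu$, let $P_a:=\Pb(g_a(\Y_1,\Y_2)=1)$, so that Kendall's tau is $\tau_a=2P_a-1$. Following \cite{SD}, we define the arrays
\[
P_{a,a'}:=\Pb\big(g_a(\Y_1,\Y_2)=g_{a'}(\Y_1,\Y_2)=1\big),\qquad
Q_{a,a'}:=\Pb\big(g_a(\Y_1,\Y_2)=g_{a'}(\Y_1,\Y_3)=1\big),
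\]
and $S_{a,a'}:=P_aP_{a'}$. Almost surely there are no ties, and then $g_a=2\cdot\mathds{1}\{g_a=1\}-1$. Hence
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov\big(g_a(\Y_1,\Y_2),g_{a'}(\Y_1,\Y_2)\big)&=4(P-S)_{a,a'},\\
\Cov\big(g_a(\Y_1,\Y_2),g_{a'}(\Y_1,\Y_3)\big)&=4(Q-S)_{a,a'}.
\end{aligned}
\end{equation}
All the asymptotic variances will be expressed through
\begin{equation}\label{eq:V}
V^A(\mu):=16\,\langle Q-S\rangle_A .
\end{equation}

To recover the expanded expressions of \cite{SD}, let $M_{A,\beta}$ be the average of $M_{a,a'}$ over the $a,a'\in A$ that have exactly $\beta$ variables in common. Counting the pairs $a'$ of each kind for a fixed $a$ gives
\begin{equation}\label{eq:expand}
\begin{gathered}
\langle M\rangle_B=\frac{M_{B,2}+(b_1+b_2-2)M_{B,1}+(b_1-1)(b_2-1)M_{B,0}}{b_1b_2},\\
\langle M\rangle_R=\frac{M_{R,2}+(N-1)M_{R,1}}N,\qquad
\langle M\rangle_D=\frac{M_{D,2}+(N-1)M_{D,0}}N,
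\end{gathered}
\end{equation}
where terms with a zero coefficient are omitted. The set $W$ contains a given pair with probability $N/(b_1b_2)$, and then contains a given other pair with probability $(N-1)/(b_1b_2-1)$. Thus
\begin{equation}\label{eq:expandW}
\E\langle M\rangle_W=\frac1N\Big(M_{B,2}+\frac{N-1}{b_1b_2-1}\big((b_1+b_2-2)M_{B,1}+(b_1-1)(b_2-1)M_{B,0}\big)\Big).
\end{equation}
If $\tau_a$ is constant on $B$, then $S_{a,a'}=P_a^2$ is constant on $B\times B$. In that case $V^{\{a\}}$, $V^B$, $V^R$, $V^D$ and $\E V^W$ are exactly the functions $V_{j_1,j_2}$, $V^B$, $V^R$, $V^D$ and $V^U$ of \cite[Corollary 6]{SD}.

\begin{theorem}\label{th:var}
For every nonempty set $A$ of pairs,
\[
\Var[\htau^A]=\sigma_n^2(A):=\frac8{n(n-1)}\big\langle P-S+2(n-2)(Q-S)\big\rangle_A .
\]
Moreover, $\Var[\htau^W\mid W]=\sigma_n^2(W)$ and, for $J$ uniformly distributed on $B$,
\[
\Var[\htau^W]=\E\,\sigma_n^2(W)+\frac{b_1b_2-N}{N(b_1b_2-1)}\Var[\tau_J].
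\]
\end{theorem}

This theorem is proved in Appendix~\ref{proof:var} by Hoeffding's count \cite{H48}; it is not needed for the main theorem. With \eqref{eq:expand} and \eqref{eq:expandW}, it gives the six items of \cite[Theorem 4]{SD}, and it corrects the constants in the last two. The prefactor should be $8b_1b_2/(N^2n(n-1))$ in item (v) and $8/(Nn(n-1))$ in item (vi), and $\Var[\tau_J]$ carries the factor shown above.

\section{Averaged estimators of conditional Kendall's tau}
\label{sec:CKT}

\subsection{Estimation of conditional Kendall's tau}

Let now $(\X_i,\Z_i)$, $i=1,\dots,n$, be i.i.d.\ with a density $f$ on $\Rb^{p+d}$. We consider points $\z$ at which $f_\Z(\z):=\int f(\x,\z)\,d\x$ is positive and finite. The conditional law $\mu_\z$ has density $f(\cdot,\z)/f_\Z(\z)$, and we denote its Kendall's taus by $\tau_{a|\z}$. Given a kernel $\Kc$ and a bandwidth $h=h_n>0$, set
\[
K_i=K_i(\z):=\Kc\Big(\frac{\Z_i-\z}h\Big),\qquad w_i:=\frac{K_i}{K_1+\dots+K_n}.
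\]
The estimators of \cite{DF,SD} are
\begin{equation}\label{eq:est}
\htau_{a|\z}:=\frac{\sum_{i,j}w_iw_j\,g_a(\X_i,\X_j)}{1-\sum_iw_i^2}
=\frac{\sum_{i\ne j}K_iK_j\,g_a(\X_i,\X_j)}{\sum_{i\ne j}K_iK_j},
\qquad
\htau^A_{|\z}:=\frac1N\sum_{a\in A}\htau_{a|\z}.
\end{equation}
The two ratios agree because $g_a(\x,\x)=0$ and $\sum_iw_i=1$. They are well defined as soon as $\sum_{i\ne j}K_iK_j>0$, an event whose probability will be shown to tend to $1$.

\subsection{Their joint asymptotic normality}

\begin{assumption}\label{as:kernel}
The kernel $\Kc$ is bounded, has compact support and satisfies $\int\Kc=1$. For some integer $\alpha\ge2$, its integral against every monomial of degree $1,\dots,\alpha-1$ is zero.
\end{assumption}

\begin{assumption}\label{as:density}
On some neighborhood of $\z$, the functions $f(\x,\cdot)$ are $\alpha$ times differentiable. For some small $h_0>0$,
\[
\int\sup_{0\le s\le h_0}\Big|\frac{\partial^\alpha}{\partial s^\alpha}\big[f(\x_1,\z+s\uu_1)f(\x_2,\z+s\uu_2)\big]\Big|\;|\Kc(\uu_1)\Kc(\uu_2)|\,d\uu_1\,d\uu_2\,d\x_1\,d\x_2<\infty .
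\]
\end{assumption}

\begin{assumption}\label{as:bandwidth}
As $n\to\infty$, we have $nh^d\to\infty$ and $nh^{d+2\alpha}\to0$. In particular, $h\to0$.
\end{assumption}

These correspond to Assumptions A5--A7 of \cite{SD}. The kernel may take negative values, and we need neither its symmetry nor the positivity condition A5(c). By Leibniz's rule, the integral in Assumption~\ref{as:density} is at most the one that is assumed bounded in their A6, taken at $h=h_0$.

\medskip

Differentiability is phrased ``almost everywhere'' in \cite{SD}. We read this as their proof does, namely so that Taylor's formula applies. Some such reading is necessary: as the Cantor function shows, derivatives that merely exist almost everywhere do not control increments. Besides the continuity of $f(\x,\cdot)$ at $\z$, we only use the expansion \eqref{eq:taylor} below, so every reading that validates this expansion is covered.

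\medskip

The regularity of $f$ enters only through the following lemma, proved in Appendix~\ref{proof:lemma}.

\begin{lemma}\label{lem:local}
Suppose that Assumptions~\ref{as:kernel} and~\ref{as:density} hold, and let $\Y_1,\dots,\Y_v$ be independent with law $\mu_\z$. For every bounded measurable $G$ and all integers $k_1,\dots,k_v\ge1$, as $h\to0$,
\[
h^{-dv}\,\E\big[K_1^{k_1}\cdots K_v^{k_v}\,G(\X_1,\dots,\X_v)\big]
\longrightarrow
f_\Z(\z)^v\;\E\big[G(\Y_1,\dots,\Y_v)\big]\prod_{i=1}^v\int\Kc^{k_i}.
\]
If $v=2$ and $k_1=k_2=1$, the two sides differ by $O(h^\alpha)$.
\end{lemma}

We can now state the main theorem.

\begin{theorem}[Joint asymptotic normality]\label{th:main}
Let $\z_1,\dots,\z_{n'}$ be distinct points at which Assumptions~\ref{as:kernel}--\ref{as:bandwidth} hold.
\begin{itemize}
\item[(i)] The variables $(nh^d)^{1/2}(\htau_{a|\z_k}-\tau_{a|\z_k})$, indexed by $(a,k)$, converge jointly in law to a centered normal vector. The covariance between its coordinates $(a,k)$ and $(a',k')$ is
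\[
\mathds{1}\{k=k'\}\,\frac{16\int\Kc^2}{f_\Z(\z_k)}\,(Q-S)_{a,a'}(\mu_{\z_k}).
\]
\item[(ii)] Assume also the block structure: for every $k$, all the $\tau_{a|\z_k}$, $a\in B$, have a common value $\tau_{|\z_k}$. Then, for every nonempty $A\subset B$,
\[
(nh^d)^{1/2}\big(\htau^A_{|\z_k}-\tau_{|\z_k}\big)_{k=1,\dots,n'}
\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,\mathbf H^A),
\qquad
\mathbf H^A:=\operatorname{Diag}\Big(\frac{\int\Kc^2}{f_\Z(\z_k)}\,V^A(\mu_{\z_k})\Big)_{k=1,\dots,n'}.
\]
\item[(iii)] In the setting of (ii), the limit for the random estimator is $\mathcal N(0,\mathbf H^W)$ conditionally on $W$. Unconditionally, it is the mixture of these laws over $W$, whose covariance matrix is $\E\,\mathbf H^W$. This mixture is normal if and only if $\mathbf H^W$ is constant.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{proof:main}. Zero variances are allowed. By \eqref{eq:expand}, part (ii) is \cite[Theorem 8]{SD} for the naive, block, row and diagonal estimators. The requirements that the points be distinct and that $f_\Z(\z_k)>0$ are implicit there, in the form of the covariance matrix. Part (iii) covers the remaining estimator.

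\begin{remark}\label{rem:random}
Part (iii) differs from the statement in \cite{SD} in two ways, and both changes are necessary. First, the unconditional limit has the covariance matrix given in \cite{SD}, but it need not be normal. Second, the conditional variance $V^{U|\mathbf W}$ printed in \cite{SD} can be negative, and has to be replaced by $V^W$. Appendix~\ref{proof:example} gives an example of both facts.
\end{remark}

\section{Conclusion}

We have derived the joint limit law of all entries of the estimated conditional Kendall's tau matrix from one lemma on kernel integrals and from the inequality $v\le e+1$ for connected graphs. Each bandwidth condition has a single role in the count: $nh^{d+2\alpha}\to0$ removes the single edges, and $nh^d\to\infty$ removes the double edges and all larger components. The averaged estimators then follow by linearity, and the block structure only serves to identify their common target. The argument relies on the boundedness of the sign function, so it does not replace projection methods for conditional U-statistics that have only a few finite moments.

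\appendix

\section{Proofs}

Besides Slutsky's lemma and the Cram\'er--Wold device, we use two textbook facts \cite[Sections 16 and 30]{billingsley}.
\begin{itemize}
\item \emph{Scheff\'e's lemma.} If nonnegative integrable functions converge pointwise to an integrable function, and their integrals converge to its integral, then they converge in $L^1$.
\item \emph{Method of moments.} If every moment of a sequence of real random variables converges to the corresponding moment of $\mathcal N(0,\sigma^2)$, $\sigma^2\ge0$, then the sequence converges in law to $\mathcal N(0,\sigma^2)$. The $m$-th moment of this law is $\sigma^m$ times the number of partitions of $\{1,\dots,m\}$ into pairs.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:var}}
\label{proof:var}

An ordered pair of distinct sample indices shares both indices with $2$ ordered pairs, and exactly one index with $4(n-2)$ ordered pairs. Disjoint pairs give independent terms. By \eqref{eq:cov},
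\[
\Cov(\htau_a,\htau_{a'})=\frac{2\cdot4(P-S)_{a,a'}+4(n-2)\cdot4(Q-S)_{a,a'}}{n(n-1)}.
\]
Averaging over $a,a'\in A$ gives the first claim, and the second follows since $W$ is independent of the sample. The third is the law of total variance, because $\E[\htau^W\mid W]$ is the mean of $N$ values drawn without replacement from $(\tau_a)_{a\in B}$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
\label{proof:lemma}

Let $F_h(\x,\uu):=f(\x,\z+h\uu)$ and $d\nu:=|\Kc(\uu)|\,d\x\,d\uu$. Since $\Kc$ is bounded and integrable, $F_h\in L^1(\nu)$ for every $h\ge0$. By a change of variables, the left-hand side in the lemma equals
\begin{equation}\label{eq:integral}
\int G(\x_1,\dots,\x_v)\prod_{i=1}^v\Kc(\uu_i)^{k_i}F_h(\x_i,\uu_i)\,d\x_i\,d\uu_i ,
\end{equation}
and the right-hand side is the same integral at $h=0$. Taylor's formula and Assumption~\ref{as:density} give, for $0<h\le h_0$,
\begin{equation}\label{eq:taylor}
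F_h^{\otimes2}=F_0^{\otimes2}+\sum_{k=1}^{\alpha-1}h^kc_k+\rho_h,
\qquad \|\rho_h\|_{L^1(\nu^{\otimes2})}\le Ch^\alpha,
\end{equation}
where $c_k$ is, for fixed $(\x_1,\x_2)$, a homogeneous polynomial of degree $k$ in $(\uu_1,\uu_2)$. Each $c_k$ belongs to $L^1(\nu^{\otimes2})$: write \eqref{eq:taylor} for $\alpha-1$ distinct values of $h$ and solve the Vandermonde system.

By Fubini's theorem and Assumption~\ref{as:kernel}, each $c_k$ integrates to zero against $G(\x_1,\x_2)\Kc(\uu_1)\Kc(\uu_2)$. This proves the $O(h^\alpha)$ claim.

Integrating \eqref{eq:taylor} against $\nu^{\otimes2}$ shows that $\int F_h\,d\nu\to\int F_0\,d\nu$. As $F_h\to F_0$ pointwise, Scheff\'e's lemma gives $F_h^{\otimes v}\to F_0^{\otimes v}$ in $L^1(\nu^{\otimes v})$. Since $G$ and $\Kc$ are bounded and all $k_i\ge1$, the integral \eqref{eq:integral} converges to its value at $h=0$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
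\label{proof:main}

Let $\lambda:=nh^d$. For a label $\ell=(a,\z)$ with $\z\in\{\z_1,\dots,\z_{n'}\}$, set
\[
\xi^\ell_{ij}:=K_i(\z)K_j(\z)\big(g_a(\X_i,\X_j)-\tau_{a|\z}\big),
\qquad
T_\ell:=\lambda^{-3/2}\sum_{i\ne j}\xi^\ell_{ij}.
\]
By \eqref{eq:est},
\begin{equation}\label{eq:ratio}
\lambda^{1/2}\big(\htau_{a|\z}-\tau_{a|\z}\big)
=\frac{T_\ell}{\big(\lambda^{-1}\sum_iK_i\big)^2-\lambda^{-2}\sum_iK_i^2}.
\end{equation}
Lemma~\ref{lem:local} with $v=1$ gives $\E[\lambda^{-1}\sum_iK_i]\to f_\Z(\z)$ and $\Var[\lambda^{-1}\sum_iK_i]\le\E[\lambda^{-2}\sum_iK_i^2]=O(1/\lambda)$. So the denominator in \eqref{eq:ratio} tends to $f_\Z(\z)^2>0$ in probability.

\medskip

For the numerators, fix labels $\ell_1,\dots,\ell_m$, not necessarily distinct, and expand
\[
\E[T_{\ell_1}\cdots T_{\ell_m}]
=\lambda^{-3m/2}\sum_{i_1\ne j_1}\cdots\sum_{i_m\ne j_m}
\E\big[\xi^{\ell_1}_{i_1j_1}\cdots\xi^{\ell_m}_{i_mj_m}\big].
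\]
We group the terms by their \emph{pattern}, that is, by which of the $2m$ indices coincide. There are finitely many patterns. Each is drawn as a multigraph whose vertices are the distinct indices and whose $r$-th edge joins $i_r$ to $j_r$. A pattern with $q$ vertices accounts for $n(n-1)\cdots(n-q+1)\sim n^q$ equal terms, and different connected components involve independent observations. The pattern therefore contributes $1+o(1)$ times the product of the weights of its components, where a component $\mathcal C$ with $v$ vertices and $e$ edges has weight
\[
n^v\lambda^{-3e/2}\,\E\Big[\prod_{r\in\mathcal C}\xi^{\ell_r}_{i_rj_r}\Big]
=\lambda^{v-3e/2}\times h^{-dv}\,\E\Big[\prod_{r\in\mathcal C}\xi^{\ell_r}_{i_rj_r}\Big].
\]

If the labels in $\mathcal C$ involve different points, then two adjacent edges carry points $\z\ne\z'$. The weight is then zero for small $h$, because $K_i(\z)K_i(\z')=0$ by compactness of the support. Otherwise, all edges carry the same point $\z$, and the second factor converges by Lemma~\ref{lem:local}, applied with the degrees of the vertices as the $k_i$. There are three cases.
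\begin{itemize}
\item \emph{A single edge} ($e=1$, $v=2$). The limit in Lemma~\ref{lem:local} is zero by the definition of $\tau_{a|\z}$. So the weight is $O(\lambda^{1/2}h^\alpha)$, which tends to $0$ by Assumption~\ref{as:bandwidth}.
\item \emph{A path with two edges} ($e=2$, $v=3$), labeled $(a,\z)$ and $(a',\z)$. The power of $\lambda$ is zero and the degrees are $2,1,1$. By \eqref{eq:cov} and the symmetry of $g_a$ and $g_{a'}$, the weight tends to $4f_\Z(\z)^3\,(Q-S)_{a,a'}(\mu_\z)\int\Kc^2$.
\item \emph{Any other component.} Either $e=v=2$, or $e\ge3$ and $v\le e+1$. In both cases $v<3e/2$, so the weight tends to $0$.
\end{itemize}
Thus only disjoint unions of paths with two edges remain. Such a pattern is specified by a partition of the $m$ edges into pairs and, for each pair, by one of the $4$ ways to identify an endpoint of the first edge with an endpoint of the second. Therefore
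\[
\E[T_{\ell_1}\cdots T_{\ell_m}]\longrightarrow\sum_\pi\prod_{\{r,s\}\in\pi}\Gamma_{\ell_r,\ell_s},
\qquad
\Gamma_{(a,\z),(a',\z')}:=\mathds{1}\{\z=\z'\}\,16f_\Z(\z)^3\,(Q-S)_{a,a'}(\mu_\z)\int\Kc^2,
\]
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ into pairs.

\medskip

By multilinearity, the moments of any linear combination $\sum_\ell t_\ell T_\ell$ converge to those of $\mathcal N(0,t^\top\Gamma t)$. The method of moments and the Cram\'er--Wold device show that $(T_\ell)_\ell$ converges in law to $\mathcal N(0,\Gamma)$. Slutsky's lemma in \eqref{eq:ratio} now gives (i). Averaging over $a\in A$ gives (ii), by the definition \eqref{eq:V} of $V^A$.

\medskip

Finally, $W$ is independent of the sample and takes finitely many values, so both limits in (iii) follow from (ii). If $\mathbf H^W$ is constant, the mixture is normal. Conversely, its $k$-th coordinate has variance $\E[\mathbf H^W_{kk}]$ and fourth moment $3\,\E[(\mathbf H^W_{kk})^2]$, so normality forces $\Var[\mathbf H^W_{kk}]=0$ for every $k$. \qed

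\subsection{An example for Remark~\ref{rem:random}}
\label{proof:example}

Take $b_1=1$, $b_2=2$, $N=1$, $d=1$ and the Epanechnikov kernel. Let $X_1,X_2$ be uniform on $(-1,1)$, let $\varepsilon$ be a uniform sign, and let $\eta,Z$ be standard normal, all independent. Set $X_3:=\varepsilon X_1+\delta\eta$. For $\delta>0$, the joint density is the product of the density of $\X$ and the normal density, so the regularity assumptions hold, both here and in \cite{SD}. Changing the sign of $X_2$ or of $X_3$ preserves the law of $\X$. Hence $\tau_{(1,2)}=\tau_{(1,3)}=0$, and the block structure holds.

By \eqref{eq:cov}, $V^{\{a\}}=4\,\E[\psi_a(\X)^2]$, where $\psi_a(\x):=\E[g_a(\x,\X)]$. We have $\psi_{(1,2)}(\X)=X_1X_2$, so that $V^{\{(1,2)\}}=4/9$. At $\delta=0$, we distinguish whether the independent copy has the same sign $\varepsilon$ or not, and find
\[
\psi_{(1,3)}(\X)=\tfrac12\,\varepsilon+\tfrac12\,\varepsilon\,(2|X_1|-1)=\varepsilon|X_1|,
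\qquad V^{\{(1,3)\}}=4/3 .
\]
Ties have probability zero at $\delta=0$, so $V^{\{(1,3)\}}\to4/3$ as $\delta\to0$ by dominated convergence. For small $\delta>0$ the two variances differ, and the unconditional limit is not normal by Theorem~\ref{th:main}(iii).

For $W=\{a\}$ with $a=(1,2)$, we have $P_a=1/2$ and $Q_{a,a}=5/18$. The expression printed for $V^{U|\mathbf W}$ in \cite[Corollary 6]{SD} then equals $16\,(Q_{a,a}/2-2P_a^2)<0$, whereas $V^W=4/9$.

\end{document}
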